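# Local Estimates of the Single Linkage Distortion with Optimal Approximation Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Smith, Chowdhury and Mémoli estimate the ℓ∞ distortion of single linkage on an n-node network, within a factor of about log₂ n, by a maximum over triangles. We determine how much other simple estimators can gain. No function of the multiset of triangles lowers the factor by more than an additive constant. For subnetworks with a fixed number m ≥ 3 of nodes, the optimal factor is log n / log(m−1) + O(1). Nesting such statistics to a fixed depth still leaves a factor of order log n. In contrast, a circuit of maxima, minima and differences that uses a numbering of the nodes achieves O(log n / log log n) with polynomial size and constant depth, and this order is optimal for such circuits. The upper bounds hold for all networks. The lower bounds already hold for Euclidean point sets of unrestricted dimension.**

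## I. Introduction

Before trusting a hierarchical summary of a data set, one would like to know how far it is from the data. For single linkage, the answer depends on chains that may run through every node. It is therefore useful to know which simple features of the data control it.

Smith, Chowdhury and Mémoli [1], extending the directed method of [2], studied this question for arbitrary real square matrices. They bounded the distortion by $\log_2(2n)$ times the *ultranetwork constant*, the largest violation of the strong triangle inequality. Their argument parallels Gromov's tree approximation [3], and they concluded that the triangles of a data set suffice to estimate its distortion. They also showed that the logarithm is needed for their estimator.

That example says nothing about other estimators. The ultranetwork constant remembers only the worst triangle. One could instead use the frequencies of all triangles, count larger subnetworks, or feed one local statistic into another. We find the best factor available in each case, and show that bounded resources of these kinds never remove the logarithm. We then construct a formula, made of the same operations as the ultranetwork constant, that gains a factor of order $\log\log n$. We prove that this gain is optimal at constant depth and polynomial size.

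Work after [1] has brought in the doubling dimension [4], or replaced maxima by sums and averages [5], [6]. We know of no earlier lower bound for general estimators of these kinds. The closest results concern graph connectivity, which cannot be decided from small induced subgraphs [7] or by small circuits of constant depth [8], [9]. They do not directly give a gap here, since for a dissimilarity with two off-diagonal values the ultranetwork constant *equals* the distortion. Our examples have to hide long chains at logarithmically many resolutions at once.

The distortion can be computed exactly in polynomial time, so our subject is the information needed to estimate it. Complete proofs are in the Appendix.

## II. Preliminaries

Logarithms have base 2 unless indicated, and $n\ge3$. A *network* is a finite set $X$ with a function $\omega:X\times X\to\mathbb R$. It is an *ultranetwork* if $\omega(x,z)\le\max(\omega(x,y),\omega(y,z))$ for all $x,y,z$. Following [1], put
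$$\overline\omega(x,y):=\max(\omega(x,x),\omega(x,y),\omega(y,y)).$$
A chain $x_0,\dots,x_l$, with $l\ge1$, has cost $\max_i\overline\omega(x_{i-1},x_i)$. Network single linkage returns the ultranetwork $u$, where $u(x,y)$ is the least cost of a chain from $x$ to $y$. Its *distortion* is
$$\operatorname{dis}(X):=\|\omega-u\|_\infty .$$

Call $X$ *normalized* if $\omega=\overline\omega$, as is the case for metric spaces. Then $u\le\omega$, and passing to a subnetwork cannot increase the distortion. Moreover, $\operatorname{dis}(X)$ is then twice the distance to the nearest ultranetwork (compare [10]). Indeed, $u+\operatorname{dis}(X)/2$ is an ultranetwork, and any ultranetwork within $\varepsilon$ of $\omega$ forces $\omega\le u+2\varepsilon$.

### A. Estimators and their factors

A real function $E$ has *factor* $K$ on a class of networks if, throughout that class,
$$E(X)\le\operatorname{dis}(X)\le K\,E(X).$$
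The default class consists of all $n$-node networks. The basic examples are
$$\operatorname{ult}_h(X):=\max_{x_0,\dots,x_h\in X}\Big(\omega(x_0,x_h)-\max_i\omega(x_{i-1},x_i)\Big).$$
Here $\operatorname{ult}:=\operatorname{ult}_2$ is the ultranetwork constant. The argument of [1], [3] gives our benchmark.

**Proposition 1.** *For $h\ge2$, the function $\operatorname{ult}_h$ has factor $\lceil\log_h(n-1)\rceil$ on normalized $n$-node networks.*

Normalization is needed here, and also in [1, Theorem 5]. If $X=\{x,y\}$, $\omega(x,y)=0$ and the other three weights are 1, then $\operatorname{ult}(X)=0$ but $\operatorname{dis}(X)=1$. The repair is simple. Wherever $\overline\omega>\omega$ we have $u=\overline\omega$, so
$$\operatorname{dis}(X,\omega)=\max\big(\|\overline\omega-\omega\|_\infty,\ \operatorname{dis}(X,\overline\omega)\big).\tag{1}$$
By (1), an estimator for normalized networks extends to all networks with the same factor. The extension stays within each class of estimators used in our upper bounds, at an additive constant cost in circuit depth. We therefore prove upper bounds for normalized networks only.

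### B. Patterns

For lower bounds we use *patterns*: symmetric networks with nonnegative integer weights and zero diagonal. Adding $L>0$ to every off-diagonal weight leaves the distortion unchanged. For large $L$, the result is the distance matrix of $n$ points in $\mathbb R^{n-1}$. This is because, after rescaling, its Gram matrix based at one point approaches the positive definite Gram matrix of a regular simplex. One value of $L$ serves any finite family of patterns, so all our examples can be made Euclidean.

## III. Estimates from Triangles and Larger Subnetworks

The *$m$-deck* of a network is the multiset of isomorphism classes of its subnetworks with at most $m$ nodes. Thus the 3-deck records every triangle, with its exact weights and its multiplicity.

**Theorem 2.** *For each $m\ge3$ there is a constant $C_m$ with the following property. For all sufficiently large $n$, there are $n$-point sets $X,Y\subset\mathbb R^{n-1}$ with the same $m$-deck such that*
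$$\operatorname{dis}(X)=1,\qquad \operatorname{dis}(Y)\ge\log_{m-1}n-C_m .$$
*Hence the best factor of a function of the $m$-deck lies between $\log_{m-1}n-C_m$ and $\lceil\log_{m-1}(n-1)\rceil$.*

For $m=3$, the estimate of [1] is therefore optimal among all triangle statistics, up to an additive constant in its factor.

*Sketch of proof.* A path with logarithmic weights has large distortion, although each of its $m$-node subnetworks has distortion at most 1. We write its deck as a signed sum of decks of blow-ups of such small networks. Moving the negative terms to the other side gives two networks with equal decks. A blow-up supplies $a^k$ copies of a $k$-node network using $O(a)$ nodes, and this keeps the total size within a constant factor of the length of the path. □

## IV. Odometer Networks and Nested Statistics

A deck forgets how its subnetworks overlap. To handle estimators that retain some of this information, we use a second construction.

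### A. Odometers

Fix $q\ge2$. The set of *digits* is $V=\{0,\dots,q\}\times\mathbb F_2$, and the first coordinate of a digit is its *layer*. Put $s=(0,0)$ and $t=(q,0)$. A vector $\sigma\in\mathbb F_2^q$ defines arrows
$$(i-1,\alpha)\to(i,\alpha+\sigma_i),\qquad 1\le i\le q,\quad\alpha\in\mathbb F_2 .$$
They form two disjoint directed paths. The digits $s$ and $t$ lie on the same path exactly when $\sigma$ has even parity. This is the familiar way of reducing parity to connectivity (compare [8]).

Now take vectors $\sigma^1,\dots,\sigma^R$, and use $\sigma^j$ for the arrows in the $j$th position of a word. For words of length at most $R$, define a partial *successor* map by
$$w\,v\,t^e\ \longmapsto\ w\,v'\,s^e\qquad(v\to v',\ e\ge0),$$
where $w$ is any prefix. This is counting with carries. Two words are *close* if they are equal or one is the successor of the other. Deleting the last digit of both words preserves closeness.

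**Definition 1.** *The* odometer network *of $\sigma^1,\dots,\sigma^R$ has node set $V^R$. The weight $\omega(x,y)$ is the least $j\in\{0,\dots,R\}$ such that $x$ and $y$ become close when their last $j$ digits are deleted.*

**Proposition 3.** *An odometer network has distortion $R$ if all the $\sigma^j$ are even, and distortion at most 1 if all are odd. Each weight depends on at most one bit. The weight $\omega(x,y)$ can depend on $\sigma^j_i$ only if the $j$th digits of $x$ and $y$ occupy layers $i-1$ and $i$.*

If $n\ge(2q+2)^R$, we may pad an odometer to $n$ nodes, giving each new node weight $R+1$ to and from every other node. This does not change the distortion.

### B. Nested statistics

Fix $k\ge1$. For a tuple $\bar x$ of nodes, let $\operatorname{tp}_0(\bar x)$ record the weights and equalities among its entries. Define the multisets
$$\operatorname{tp}_{i+1}(\bar x):=\{\!\{\operatorname{tp}_i(\bar x\bar y):\bar y\in X^k\}\!\}.$$
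A *$(k,r)$-statistic* is any function of $\operatorname{tp}_r$ of the empty tuple.

By induction on $r$, this class contains every formula in which maxima, sums, medians or other symmetric aggregates over $k$-tuples are nested at most $r$ deep. Arbitrary functions may be applied between the aggregations. Standard invariant graph neural networks with a fixed number of layers have this form [11]. Every function of the $m$-deck is an $(m,1)$-statistic.

**Theorem 4.** *Let $Q=(k+1)^r\ge8$. The best factor $K$ of a $(k,r)$-statistic satisfies*
$$\left\lfloor\frac{\log n}{\log(4Q+2)}\right\rfloor\le K\le\left\lceil\frac{\log n}{\log(Q/4)}\right\rceil .$$
*The lower bound already holds on $n$-point subsets of $\mathbb R^{n-1}$.*

The proof moves a twist away from the nodes being inspected, as in the games of Cai, Fürer and Immerman [12] and Hella [13]. The odometer lets us do this at all resolutions simultaneously.

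Using Theorem 2 along subsequences on which $m$ is bounded, and Theorem 4 along those on which $m\to\infty$, we obtain:

**Corollary 5.** *If $3\le m=m(n)\le n^{o(1)}$, the best factor of a function of the $m$-deck is $(1+o(1))\log n/\log(m-1)$.*

## V. Improving the Factor at Constant Depth

The preceding estimators treat all nodes alike. We now number the nodes and consider *circuits* whose inputs are the $n^2$ weights. A gate takes either the maximum or minimum of any number of earlier values, or an arbitrary real function of two earlier values. The *size* counts inputs and gates, and the *depth* is the length of a longest path. For example, $\operatorname{ult}$ has size $O(n^3)$ and depth 3.

The formula defining $\operatorname{ult}_h$ has $n^{h+1}$ terms. At polynomial size it therefore gains only a constant factor. One can do better.

**Theorem 6.** *Fix an integer $c\ge1$. For all sufficiently large $n$ there is a circuit of size at most $n^7$ and depth $4c+O(1)$, using only maxima, minima and subtraction, with factor*
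$$5\left\lceil\frac{\log n}{c\log\log n}\right\rceil+1$$
*on all $n$-node networks. Its output is 2-Lipschitz for the $\ell^\infty$ norm.*

*Sketch of proof.* Consider the nodes lying between the ends of a segment of a chain. Their number cannot grow by a large factor at each of many consecutive resolutions. At a resolution where it grows slowly, a polylogarithmic sample of these nodes contains a chain that witnesses distortion. We isolate the sample using fixed subsets of the nodes, and search all chains in it at constant depth. □

This combines ideas from region growing [14], sampling along paths [15], random isolation [16] and bounded-depth reachability [17]. The fixed subsets come from the probabilistic method and do not depend on the weights. The odometers show that the order of the factor cannot be improved.

**Theorem 7.** *Fix integers $d\ge1$ and $a\ge2$. If a circuit of depth at most $d$ and size at most $n^a$ has factor $K$ on all numbered $n$-point subsets of $\mathbb R^{n-1}$, then, as $n\to\infty$,*
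$$K\ge(1-o(1))\frac{\log n}{(2d+1)\log\log n}.$$

Thus, for fixed $a\ge7$ and each sufficiently large fixed $d$, the optimal factor is
$$\Theta\!\left(\frac{\log n}{d\log\log n}\right)$$
for large $n$, with absolute implied constants. Theorem 7 does not cover gates that add unboundedly many values. Such sums are covered by Theorem 4 when they treat the nodes symmetrically.

## VI. Appendix

### A. The chain bound

*Proof of Proposition 1.* Every chain from $x$ to $y$ costs at least $u(x,y)$, so $0\le\operatorname{ult}_h\le\operatorname{dis}$.

Conversely, a chain from $x$ to $y$ with $h^i$ steps and cost $\gamma$ satisfies $\omega(x,y)\le\gamma+i\operatorname{ult}_h(X)$. This follows by induction on $i$, splitting the chain into $h$ equal parts. An optimal chain needs at most $n-1$ steps. By normalization, repeating its last node does not raise its cost. We may therefore take $i=\lceil\log_h(n-1)\rceil$. □

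### B. Networks with equal decks

Fix $m\ge3$ and $R\ge1$. Let $\mathcal T$ be the set of isomorphism classes of nonempty patterns with at most $m$ nodes and weights at most $R$. For a pattern $A$ with weights at most $R$, write its deck as a vector $D(A)\in\mathbb Z^{\mathcal T}$. Call such a pattern *good* if $\operatorname{dis}(A)\le1$. Subnetworks of good patterns are good. We measure vectors by the subadditive function
$$\|v\|:=\sum_{T\in\mathcal T}|v_T|^{1/|T|}.$$

Blow-ups are a classical means of varying subgraph counts [18]. We need exact counts and a linear bound on the number of nodes.

**Lemma 8.** *Suppose that $v\in\mathbb Z^{\mathcal T}$ is supported on good patterns. Then $v=\sum_iD(A_i)-\sum_jD(B_j)$ for good patterns $A_i,B_j$ having $O_m(\|v\|)$ nodes in total. The implied constant is independent of $R$.*

*Proof.* Let $T$ be good, with $k\le m$ nodes. Form $T[a]$ by replacing each node with $a$ copies at mutual weight 0. The projection $T[a]\to T$ preserves weights, and hence chain costs. So $T[a]$ is good. Put
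$$W(T,a):=\sum_{\varnothing\ne S\subseteq T}(-1)^{k-|S|}D(S[a]).$$
The patterns in this sum have at most $m2^ma$ nodes in total.

By inclusion–exclusion, $W(T,a)$ counts the subsets of $T[a]$ of size at most $m$ that meet all $k$ classes of copies. It therefore vanishes on patterns with fewer than $k$ nodes. Among patterns with $k$ nodes, it equals $a^k$ at $T$ and vanishes elsewhere.

The isomorphism class of a counted subset is determined by the sizes of its intersections with the $k$ classes. There are at most $\binom mk\le2^m$ choices of these sizes. A coordinate indexed by an $l$-node pattern is at most $(ka)^l$. Hence
$$\|W(T,a)\|\le m2^ma.$$

Expanding a positive integer $N$ in base $2^k$ expresses it as $N=\sum_i a_i^k$. Here the $a_i$ are powers of 2, each used fewer than $2^k$ times. Consequently $\sum_i a_i\le2^{k+1}N^{1/k}$.

We now clear $v$ in stages $k=1,\dots,m$. At stage $k$, the current vector $v'$ vanishes on patterns with fewer than $k$ nodes. For each $k$-node pattern $T$ with $v'_T\neq0$, expand $|v'_T|$ as above and subtract $\operatorname{sign}(v'_T)\sum_iW(T,a_i)$. This clears the coordinates of size $k$ and leaves smaller ones zero. The support remains good.

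With $M=m2^{2m+1}$, a stage uses at most $M\|v'\|$ nodes and multiplies $\|v'\|$ by at most $1+M$. All stages together use at most $(1+M)^m\|v\|$ nodes. □

For patterns $A_i$ with weights at most $R$, let $\bigvee_iA_i$ be their disjoint union, with weight $R+1$ between different parts. A chain that changes parts costs $R+1$. Hence the distortion of this union is $\max_i\operatorname{dis}(A_i)$.

**Lemma 9.** *The $m$-deck of $\bigvee_iA_i$ is determined by $\sum_iD(A_i)$.*

*Proof.* Take commuting variables $\xi_T$ of degree $|T|$, and work over $\mathbb Q$ modulo terms of degree greater than $m$. Put $F_A=\sum_TD(A)_T\,\xi_T$. The coefficient of $\xi_{T_1}\cdots\xi_{T_l}$ in $\prod_i(1+F_{A_i})$ counts the subnetworks of $\bigvee_iA_i$ isomorphic to $T_1\vee\dots\vee T_l$. So this product determines the deck.

Next, $F_A^l$ is a sum over $l$-tuples of nonempty subsets of $A$ with total size at most $m$. Group the tuples by their union, as in Kocay's lemma [19]. The contribution of each union depends only on its isomorphism class. Thus $F_A^l$ is a fixed linear function of $D(A)$, and so is the formal natural logarithm $\ln(1+F_A)$. Summing over $i$ and exponentiating proves the lemma. □

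*Proof of Theorem 2.* Put $\beta=m-1$. Let $P=\{0,\dots,\beta^R\}$ be the pattern with
$$\omega(i,j)=\lceil\log_\beta|i-j|\rceil\qquad(i\ne j).$$
Consecutive nodes have weight 0, so $\operatorname{dis}(P)=R$. In a subnetwork with at most $m$ nodes, a simple chain has at most $\beta$ steps. If its cost is $h$, its ends differ by at most $\beta^{h+1}$. Hence $D(P)$ is supported on good patterns.

We claim that $\|D(P)\|=O_m(\beta^R)$. Group the subsets $i_1<\dots<i_k$ by the values $h_l=\omega(i_l,i_{l+1})$. A group contains at most $2\beta^{R+h_1+\dots+h_{k-1}}$ subsets. The weight between two of the nodes is either the largest intervening $h_l$ or that value plus one. So a group contains at most $2^{m^2}$ isomorphism classes. Subadditivity gives
$$\|D(P)\|\le2^{m^2+1}\sum_{k=1}^m\beta^{R/k}\Big(\sum_{h=0}^R\beta^{h/k}\Big)^{k-1}=O_m(\beta^R).$$

Apply Lemma 8 to $D(P)$, and set
$$X=\bigvee_iA_i,\qquad Y=P\vee\bigvee_jB_j .$$
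By Lemma 9, these have the same $m$-deck. In particular they have the same number of nodes, which is at most $C\beta^R$ for some $C=C(m)$. We have $\operatorname{dis}(Y)=R$ and $\operatorname{dis}(X)\le1$. The triangle $\{0,1,2\}$ of $P$ has distortion 1, and a copy of it occurs in $X$. Hence $\operatorname{dis}(X)=1$.

Choose the largest $R$ with $C\beta^R\le n$. Add one-node parts to both networks until they have $n$ nodes, and make them Euclidean as in §II-B. If a function $E$ of the deck has factor $K$, then
$$R\le KE(Y)=KE(X)\le K .$$
The upper bound is Proposition 1 with $h=m-1$, together with (1). □

### C. Odometers and nested statistics

*Proof of Proposition 3.* Suppose that all the $\sigma^j$ are even. Starting at $s^R$, the successor map counts through the words whose digits lie on the paths from $s$ to $t$, and it reaches $t^R$. So $u(s^R,t^R)=0$. Since $q\ge2$, no arrow joins $s$ and $t$. Thus $s^l$ and $t^l$ are not close for any $l\ge1$, and $\omega(s^R,t^R)=R$. The distortion is therefore $R$.

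Suppose that all the $\sigma^j$ are odd. No arrow leaves $t$ and none enters $s$. It follows that each word has at most one successor and at most one predecessor.

Consider words of length $l\ge1$. The digits in position $l$ split into two paths, $P_s\ni s$ and $P_t\ni t$. A successor step with $e=0$ stays inside a set $wP_s$ or $wP_t$. A step with $e\ge1$ goes from $wP_t$ to $w'P_s$, where $w'$ is the successor of $w$. Each of these sets is linked in this way to at most one other. Consequently, if two words are joined by a sequence in which consecutive words are close, then their prefixes of length $l-1$ are close.

Given a chain of cost $j<R$, delete the last $j$ digits of its nodes and apply this observation. Its ends have weight at most $j+1$. As all weights are at most $R$, the distortion is at most 1.

Finally, let $v,v'$ be the digits in the first position where $x$ and $y$ differ. Closeness of their truncations depends on the bits only through whether $v\to v'$ or $v'\to v$. This proves the remaining assertions. □

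*Proof of Theorem 4.* For the upper bound, set $\gamma_0=\omega$ and
$$\gamma_{i+1}(x,y)=\min_{y_1,\dots,y_k}\max\big(\gamma_i(x,y_1),\gamma_i(y_1,y_2),\dots,\gamma_i(y_k,y)\big).$$
Then $\gamma_i(x,y)$ is the least cost of a chain with $(k+1)^i$ steps. It is determined by $\operatorname{tp}_i$ of any tuple containing $x$ and $y$ in specified positions. If $k\ge2$, the $(k,r)$-statistic
$$\max_{x_1,\dots,x_k}\Big(\omega(x_1,x_k)-\max_{i<k}\gamma_{r-1}(x_i,x_{i+1})\Big)$$
equals $\operatorname{ult}_h$ with $h=(k-1)(k+1)^{r-1}$. If $k=1$, then $\max_x\max_y(\omega-\gamma_{r-2})(x,y)$ equals $\operatorname{ult}_h$ with $h=2^{r-2}$. In both cases $h\ge Q/4\ge2$, and Proposition 1 applies.

For the lower bound, take $q=2Q$ and $R=\lfloor\log n/\log(4Q+2)\rfloor$. We may assume that $R\ge1$. Let $O$ be the odometer with all bits zero. For $\mathbf p\in\{1,\dots,q\}^R$, let $O_{\mathbf p}$ be the odometer in which $\sigma^j$ has a single 1, at index $p_j$. Pad all of them to the same set of $n$ nodes.

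Call a tuple $\bar x$ *$i$-safe for $\mathbf p$* if, for each position $j$, there are integers $0\le a_j<p_j\le b_j\le q$ such that:

- $b_j-a_j\ge2(k+1)^i$;
- no word in $\bar x$ has its $j$th digit in a layer strictly between $a_j$ and $b_j$.

We prove by induction that such a tuple has the same $\operatorname{tp}_i$ in $O$ and in $O_{\mathbf p}$.

For $i=0$, at least one of the layers $p_j-1$ and $p_j$ is unoccupied in position $j$. By Proposition 3, all weights within $\bar x$ agree.

Now let $\bar x$ be $(i+1)$-safe, and let $\bar y$ be a $k$-tuple. The layers of the $j$th digits in $\bar y$ cut $[a_j,b_j]$ into at most $k+1$ intervals. Choose the leftmost longest interval, and let $p'_j$ be its right endpoint. Then $\bar x\bar y$ is $i$-safe for $\mathbf p'$.

Define $\phi_{\bar y}$ on words by flipping the $\mathbb F_2$ coordinate of the $j$th digit whenever its layer $\lambda$ satisfies
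$$\min(p_j,p'_j)\le\lambda<\max(p_j,p'_j),$$
and let it fix the padding nodes. These layers lie strictly between $a_j$ and $b_j$, so the flips fix $s$, $t$ and $\bar x$. They move the nonzero bit from index $p'_j$ to index $p_j$. Hence $\phi_{\bar y}$ is an isomorphism $O_{\mathbf p'}\to O_{\mathbf p}$, and
$$\operatorname{tp}^{O}_i(\bar x\bar y)=\operatorname{tp}^{O_{\mathbf p'}}_i(\bar x\bar y)=\operatorname{tp}^{O_{\mathbf p}}_i\big(\bar x\,\phi_{\bar y}(\bar y)\big).$$
The map $\phi_{\bar y}$ depends only on the layers occurring in $\bar y$, and it preserves layers. Therefore $\bar y\mapsto\phi_{\bar y}(\bar y)$ is an involution on $k$-tuples. The two multisets $\operatorname{tp}_{i+1}(\bar x)$ thus agree, completing the induction.

The empty tuple is $r$-safe. So every $(k,r)$-statistic takes the same value on $O$ and $O_{\mathbf p}$. Their distortions are $R$ and at most 1, which forces $K\ge R$. The shift in §II-B preserves equality of types. □

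### D. The constant-depth estimator

Identify $X$ with $\{1,\dots,n\}$.

**Lemma 10.** *For $g\ge1$ there are $n^2+n+1$ families, each consisting of $O(g\log^2n)$ nonempty subsets of $X$, with the following property. Let $\varnothing\ne J\subseteq X$ and $J_1,\dots,J_l\subseteq J$, where $1\le l\le n$ and $|J_i|\ge|J|/g$. Then one of the families contains, for every $i$, a set $B_i$ such that $B_i\cap J$ is a single node and that node belongs to $J_i$.*

*Proof.* Form a random family as follows. For each $p=2^{-1},\dots,2^{-\lceil\log n\rceil-1}$, draw $\lceil8g\ln(2n)\rceil$ independent sets, including each node independently with probability $p$. Discard the empty sets.

Fix $J,J_1,\dots,J_l$. One value of $p$ satisfies $1/4<p|J|\le1/2$. A set drawn at this rate works for $J_i$ with probability
$$|J_i|\,p\,(1-p)^{|J|-1}\ge\frac1{8g}.$$
So the family fails for a given $i$ with probability at most $1/(2n)$, and for some $i$ with probability at most $1/2$.

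By repeating sets we may assume that $l=n$. There are then at most $2^{n(n+1)}$ choices of $J,J_1,\dots,J_n$. Take $n^2+n+1$ independent families and apply the union bound. □

*Proof of Theorem 6.* Let $X$ be normalized. Put $g=(\log n)^c$ and $\Gamma=\lceil\log n/\log g\rceil$, and fix families as in Lemma 10.

**The estimator.** For distinct nodes $x,y$ and nonempty sets $B,B'$, define
$$\rho_{xy}(z)=\max(\omega(x,z),\omega(z,y)),\qquad\rho_{xy}(B)=\min_{z\in B}\rho_{xy}(z),$$
$$M_{xy}(B,B')=\min_{z\in B,\ z'\in B'}\max\Big(\omega(x,y)-\omega(z,z'),\ \rho_{xy}(z)-\rho_{xy}(B),\ \rho_{xy}(z')-\rho_{xy}(B')\Big).$$
Let $F$ be the maximum of
$$\min_{0\le i\le l}M_{xy}(B_i,B_{i+1})\tag{2}$$
over all $x\ne y$ and all sequences $B_0=\{x\},B_1,\dots,B_l,B_{l+1}=\{y\}$ whose intermediate sets come from a single family. Put $E=\max(\operatorname{ult},F)$.

**Size, depth and stability.** Fix $x,y$ and a family. For large $n$, there are $N\le(\log n)^{c+3}$ available sets, including $\{x\}$ and $\{y\}$. Their values $M_{xy}$ take $O(N^2n^2)$ gates and constant depth. An optimal sequence in (2) needs no repeated set, so it has fewer than $N$ steps.

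Put $h=\lceil\sqrt{\log n}\rceil$. In one *stage*, replace each entry of the current $N\times N$ matrix by the maximum, over sequences of between 1 and $h$ steps with the given ends, of the minimum entry along the sequence. A stage has depth 2 and $N^{O(h)}=n^{o(1)}$ gates. Starting from $M_{xy}$, we need $2(c+3)$ stages, because $h^{2(c+3)}\ge N$.

There are $O(n^4)$ choices of $x,y$ and the family. The total size is thus $n^{6+o(1)}$, and the depth is $4c+O(1)$.

The output is built by maxima and minima from differences of two 1-Lipschitz functions. It is therefore 2-Lipschitz. This remains true after the extension (1).

**The inequality $E\le\operatorname{dis}$.** Given a sequence in (2), choose $z_i\in B_i$ minimizing $\rho_{xy}$. Then
$$M_{xy}(B_i,B_{i+1})\le\max\big(\omega(x,y)-\omega(z_i,z_{i+1}),\,0\big).$$
The $z_i$ form a chain from $x$ to $y$, so one of its steps has weight at least $u(x,y)$. Hence $F\le\operatorname{dis}(X)$. Also $\operatorname{ult}(X)\le\operatorname{dis}(X)$.

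**The inequality $\operatorname{dis}\le(5\Gamma+1)E$.** Since $E\ge0$, we may assume that the distortion is positive. Both sides are homogeneous under positive scaling, and unchanged when a constant is added to all weights. We may therefore assume that there is a simple chain $x_0,\dots,x_L$ of cost 0 with
$$\omega(x_0,x_L)=\operatorname{dis}(X)=5\Gamma+1 .$$
We must show that $E\ge1$. This is clear if $\operatorname{ult}(X)\ge1$. So assume that
$$\omega(z,z'')\le\max(\omega(z,z'),\omega(z',z''))+1\qquad\text{for all }z,z',z''.\tag{3}$$

*Step 1: choosing a resolution.* A *segment* is an index interval $[a,b]\subseteq[0,L]$, and its weight is $\omega(x_a,x_b)$. Call it *$j$-critical* if its weight exceeds $j$ and all its proper subsegments have weight at most $j$. Such segments exist for $0\le j\le5\Gamma$. They satisfy $b\ge a+2$, since shorter segments have weight at most 0.

For a $j$-critical segment, put
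$$I_j[a,b]=\{z\in X:\ \omega(x_a,z)\le j+2,\ \ \omega(z,x_b)\le j+2\}.$$
This set contains $x_{a+1}$. Let $n_j$ be its least size over all $j$-critical segments.

We have $n_{5\Gamma}\le n\le g^\Gamma n_0$. So some $j\in\{5,10,\dots,5\Gamma\}$ satisfies $n_j\le g\,n_{j-5}$. Fix a $j$-critical segment $[a,b]$ attaining $n_j$, and put
$$x=x_a,\qquad y=x_b,\qquad J=I_j[a,b].$$

*Step 2: dividing the segment.* Set $b_0=a$. As long as $[b_{i-1},b]$ contains a segment of weight greater than $j-5$, let $[a_i,b_i]$ be one with least right endpoint and, subject to this, greatest left endpoint. This produces $(j-5)$-critical segments $[a_1,b_1],\dots,[a_l,b_l]$, with $1\le l\le n$. By construction,
$$\omega(x_{b_{i-1}},x_{a_i})\le j-5,\qquad\omega(x_{b_l},y)\le j-5.\tag{4}$$
Put $J_i=I_{j-5}[a_i,b_i]$. Then $|J_i|\ge n_{j-5}\ge|J|/g$.

Both $[a,a_i]$ and $[b_i,b]$ are proper subsegments of $[a,b]$, so they have weight at most $j$. Every $z\in J_i$ satisfies $\omega(x_{a_i},z)\le j-3$ and $\omega(z,x_{b_i})\le j-3$. By (3),
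$$\rho_{xy}(z)\le j+1\qquad(z\in J_i).\tag{5}$$
In particular, $J_i\subseteq J$.

*Step 3: finding a witness.* Lemma 10 gives sets $B_1,\dots,B_l$ in one family with $B_i\cap J=\{z_i\}$ and $z_i\in J_i$. Put $z_0=x$ and $z_{l+1}=y$.

For $1\le i<l$, the chain $z_i,x_{b_i},x_{a_{i+1}},z_{i+1}$ has cost at most $j-3$, by (4) and the definition of the $J_i$. The same holds for the chains $x,x_{a_1},z_1$ and $z_l,x_{b_l},y$. Applying (3) at most twice gives
$$\omega(z_i,z_{i+1})\le j-1<\omega(x,y)-1\qquad(0\le i\le l).$$

Consider a pair $(z,z')$ in the definition of $M_{xy}(B_i,B_{i+1})$. If it is $(z_i,z_{i+1})$, the first term exceeds 1. If $z\ne z_i$, then $1\le i\le l$ and $z\notin J$, so $\rho_{xy}(z)>j+2$. By (5), $\rho_{xy}(B_i)\le j+1$, and the second term exceeds 1. If $z'\ne z_{i+1}$, the third term exceeds 1 in the same way. Thus (2) is at least 1, and $E\ge1$. □

### E. The lower bound for circuits

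We use Håstad's theorem [9]. For each fixed $D\ge2$, a Boolean circuit of depth $D$ computing the parity of $q$ bits, with unbounded fan-in AND and OR gates and free negations, has size $\exp(\Omega_D(q^{1/(D-1)}))$.

*Proof of Theorem 7.* Put
$$q=\lceil(\log n)^{2d+1}\rceil,\qquad R=\left\lfloor\frac{\log n}{\log(2q+2)}\right\rfloor=(1-o(1))\frac{\log n}{(2d+1)\log\log n}.$$
For $\sigma\in\mathbb F_2^q$, take the odometer with $\sigma^1=\dots=\sigma^R=\sigma$. Pad it to $n$ nodes and make it Euclidean, using the same shift for every $\sigma$.

Suppose that $K<R$. By Proposition 3, the output of the circuit is at most 1 when $\sigma$ is odd, and at least $R/K>1$ when $\sigma$ is even. The output therefore determines the parity.

We simulate the circuit by a Boolean one. Let $S\le n^a$ be its size. Let $N_i$ be the largest number of values taken by an input or gate of depth at most $i$ as $\sigma$ varies. Each input depends on at most one bit, so $N_0\le2$. A maximum or minimum returns one of its arguments, and every other gate has two arguments. Hence $N_{i+1}\le SN_i^2$, which gives
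$$SN_d\le(2S)^{2^d}.$$
This is polynomial in $n$.

For each input or gate and each of its possible values, introduce a Boolean indicator that this value is taken. The indicators for inputs are literals or constants. For a gate with two arguments, an indicator is an OR of ANDs of earlier indicators. A maximum equals $v$ exactly when some argument equals $v$ and no argument takes a larger value. This condition also has depth 2 in earlier indicators, and minima are treated in the same way. A final OR tests whether the output exceeds 1.

We obtain a Boolean circuit for parity with depth at most $2d+1$ and size $n^{O_{a,d}(1)}$. Håstad's theorem requires size
$$\exp\big(\Omega_d((\log n)^{1+1/(2d)})\big),$$
a contradiction for large $n$. Hence $K\ge R$. □
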